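\documentclass[conference,10pt]{IEEEtran}
\usepackage{amsmath,amsfonts,amsthm,amssymb}
\usepackage{cite}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{definition}{Definition}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\theoremstyle{definition}
\newtheorem{remark}{Remark}

\newcommand{\Pg}{\mathsf{P}}
\newcommand{\Gg}{\mathsf{G}}
\newcommand{\Er}{\mathsf{E}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\Lmax}{\mathcal{L}^{\max}}
\DeclareMathOperator{\Var}{Var}

\title{A Dimension-Free Reduction from Noise to Erasures for Guessing, with Applications to Information Leakage}
\author{Claude}
\date{Autonomous unpublished manuscript}
\begin{document}
\maketitle

\begin{abstract}
We compare two adversaries who try to guess a secret correlated with a sequence. One sees the sequence through a noisy channel. The other sees each symbol with probability $\rho$ and nothing otherwise. For the second always to do as well as the first, $\rho$ must be large enough to simulate the channel. We show that this requirement disappears if an arbitrarily small fraction of the guessing exponent is given up. For $\alpha\ge2$ and $\rho\ge38\alpha\eta$, where $\eta$ is the Kullback--Leibler contraction coefficient of the channel, the first success probability is at most the $(1-1/\alpha)$th power of the second. This holds for every secret, block length and alphabet, and, up to a factor of $4$, for every regular gain function. The dependence on $\alpha$ and $\eta$ is optimal. We also show that Doeblin's condition of order infinity can be replaced by one of R\'enyi order $\alpha$. For binary inputs, the least admissible $\rho$ equals the maximal $\alpha$-leakage of the channel up to a universal factor.
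\end{abstract}

\section{Introduction}
Operational measures of leakage ask how well an adversary can guess a randomized function $U$ of the data. Maximal leakage~\cite{IWK} scores the adversary by its probability of success, and maximal $\alpha$-leakage~\cite{LKSC} uses a tunable gain function. A designer seldom knows the secret or the gain, and so needs guarantees that depend on neither. Kurri, Kosut and Sankar~\cite{KKS,KSK} found the exact guarantee of this kind for two \emph{distributions} of the data. For every regular gain function, the largest ratio between the expected gains under $P_X$ and $Q_X$, over all secrets, is $\exp D_\infty(P_X\|Q_X)$. Robustness to the secret and the gain thus comes down to pointwise domination.

The same question can be asked about two ways of \emph{observing} the data. The standard benchmark is the erasure channel $\Er_\rho$, which reveals its input with probability $\rho$. Its leakage can often be found by linear algebra or counting, and in cryptography it is the random probing model~\cite{DDF}. There are two general ways to pass from $\Er_\rho$ to a noisy channel $W$.

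The first is simulation, which again rests on pointwise domination. It is possible exactly when $1-\rho$ is at most the Doeblin coefficient $\tau(W)=\sum_y\min_xW(y|x)$~\cite{MS,BCGR}. It covers all secrets and gains, but it is expensive: $1-\tau(W)$ can be close to one for an almost useless channel on a large alphabet, and for weak signals it scales with the amplitude rather than the power. Reducing the losses of simulation is an active subject in side-channel analysis~\cite{BCGR,BDF,ORRSV}. The second way is the less noisy order~\cite{KM}, which needs only $\rho\ge\eta(W)$, the Kullback--Leibler contraction coefficient~\cite{PW}. It compares Shannon entropies, and these do not certify exponentially small guessing probabilities. A $\chi^2$ argument does yield half of the guessing exponent (Proposition~\ref{prop:ends}).

Some R\'enyi versions of these comparisons are known. Samorodnitsky~\cite{Sam} compares norms of the noisy and erased versions of one function on the Boolean cube. Vandenbroucque, Esposito and Gastpar~\cite{VEG} extend this type of tensorization to general kernels and reference measures, using contraction coefficients of R\'enyi divergences. These results concern a divergence between two given input laws. Hirche~\cite{Hirche} studies R\'enyi more capable orders for binary-input symmetric channels, and names the inclusion of an auxiliary variable as a further direction. We know of no earlier result that retains more than half of the guessing exponent of an arbitrary secret below the Doeblin threshold.

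We show that almost all of the exponent can be retained at a cost proportional to $\eta(W)$. Let $Y^n$ and $Z^n$ be the outputs of $W$ and $\Er_\rho$ on a sequence $X^n$, and let $\Pg(U|\cdot)$ be the optimal probability of guessing $U$. For $\alpha\ge2$ we prove that
\begin{align}\label{eq:intro}
\Pg(U|Y^n)\le \Pg(U|Z^n)^{1-1/\alpha}\quad\text{if }\rho\ge38\alpha\,\eta(W),
\end{align}
for every $n$ and every joint distribution of $(U,X^n)$; see Theorem~\ref{thm:main}. No alphabet size appears, and nothing is lost as $n$ grows. The same inequality holds if some distribution $R$ satisfies $D_\alpha(R\|W(\cdot|x))\le-\log(1-\rho)$ for all $x$ (Theorem~\ref{thm:renyi}). For $\alpha=\infty$ this is Doeblin's condition. Both results come from curvature bounds on a Jensen gap.

As in~\cite{KKS}, the comparison does not depend on the gain function. We show that the inequality in \eqref{eq:intro} is equivalent to its version for all regular gains, and also to a bound on maximal $\alpha$-leakage by maximal leakage (Theorem~\ref{thm:equiv}). This gives lower bounds on $\rho$. They match the upper bounds within a universal factor for every binary-input channel, and asymptotically for weak binary symmetric channels (Theorem~\ref{thm:binary}). They also show that the factor $\alpha$ in \eqref{eq:intro} is necessary.

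\section{A Reduction from Noise to Erasures}\label{sec:main}
Alphabets are finite, $|\mathcal X|\ge2$, and logarithms are natural. Let $W:\mathcal X\to\mathcal Y$ and $V:\mathcal X\to\mathcal Z$ be channels, and put $W_x=W(\cdot|x)$. A \emph{source} is any joint distribution of a secret $U$ and a sequence $X^n\in\mathcal X^n$, for any $n$. We write $Y^n$ and $Z^n$ for the outputs of $n$ independent uses of $W$ and $V$ on $X^n$. The guessing probability and Arimoto's conditional entropy~\cite{Arimoto} are
\begin{align*}
\Pg(U|Y)&=\sum_y\|P_{UY}(\cdot,y)\|_\infty,\\
H_\alpha(U|Y)&=\frac{\alpha}{1-\alpha}\log\sum_y\|P_{UY}(\cdot,y)\|_\alpha .
\end{align*}
The R\'enyi divergence is $D_\alpha(P\|Q)=\frac1{\alpha-1}\log\sum P^\alpha Q^{1-\alpha}$, and $D_\infty(P\|Q)=\log\max P/Q$.

\begin{definition}[$\alpha$-domination and the erasure threshold]
Let $\alpha\in(1,\infty]$. The channel $V$ \emph{$\alpha$-dominates} $W$ if every source satisfies
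\begin{align}\label{eq:dom}
\Pg(U|Y^n)\le\Pg(U|Z^n)^{1-1/\alpha}.
\end{align}
The \emph{erasure threshold} $\rho_\alpha(W)$ is the least $\rho\in[0,1]$ such that $\Er_\rho$ $\alpha$-dominates $W$.
\end{definition}
In words, \eqref{eq:dom} says that a secret with $k$ bits of conditional min-entropy under $V$ keeps at least $(1-1/\alpha)k$ bits under $W$. The admissible $\rho$ form a closed interval containing $1$, and $\rho_\alpha(W)$ is nondecreasing in $\alpha$.

Recall that $V$ is \emph{less noisy} than $W$ if $I(S;Z)\ge I(S;Y)$ whenever $S-X-(Y,Z)$. Let $\eta(W)$ be the supremum of $D(PW\|QW)/D(P\|Q)$ over $0<D(P\|Q)<\infty$. We use two published facts.
\begin{itemize}
\item[(F1)] $\Er_\rho$ is less noisy than $W$ if and only if $\rho\ge\eta(W)$ \cite[Prop.~15]{PW}.
\item[(F2)] $V$ is less noisy than $W$ if and only if $\chi^2(PW\|QW)\le\chi^2(PV\|QV)$ for all $P,Q$ \cite[Thm.~1]{MP}.
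\end{itemize}

\begin{theorem}[Dimension-free reduction]\label{thm:main}
Let $W$ be any channel, let $2\le\alpha<\infty$, and let $V=\Er_\rho$ with $\rho\ge\min\{1,38\alpha\,\eta(W)\}$. Then every source satisfies \eqref{eq:dom} and
\begin{align}\label{eq:arimoto}
H_\alpha(U|Y^n)\ge H_\alpha(U|Z^n).
\end{align}
Moreover,
\begin{align}\label{eq:sandwich}
\eta(W)\le\rho_\alpha(W)\le38\alpha\,\eta(W).
\end{align}
\end{theorem}

\begin{remark}
Let $Y$ be uniform on $\mathcal X\setminus\{X\}$, with $|\mathcal X|=q$. Then $\tau(W)=0$, so simulation needs $\rho=1$. The rows of $W$ are at total variation distance $1/(q-1)$, which bounds $\eta(W)$~\cite{PW}. Hence $\rho_\alpha(W)\le38\alpha/(q-1)$.
\end{remark}

The lower bound in \eqref{eq:sandwich} is attained by erasure channels. The upper bound is attained up to a constant by weak binary symmetric channels (Theorem~\ref{thm:binary}). We have not optimized the number $38$. The next result gives sharp constants for such channels.

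\begin{theorem}[Doeblin's condition of order $\alpha$]\label{thm:renyi}
Let $2\le\alpha\le\infty$. For every channel $W$ and every distribution $R$ on $\mathcal Y$,
\begin{align}\label{eq:renyi}
\rho_\alpha(W)\le1-\exp\Big(-\max_xD_\alpha(R\|W_x)\Big).
\end{align}
\end{theorem}

The reference $R$ is the \emph{first} argument of the divergence. Such reversed radii are related to Sibson information of negative order~\cite{EVG}, and for $\alpha=\infty$ to maximal cost leakage~\cite{IWK}. Changing measure with H\"older's inequality also produces the exponent $1-1/\alpha$, but with a factor that grows exponentially in $n$. Theorem~\ref{thm:renyi} has no such factor.

\begin{remark}
Theorem~\ref{thm:renyi} extends to outputs in $\mathbb R^d$. The guessing probability is the supremum of its values over finite quantizations of the outputs, and quantization does not increase $D_\alpha$. For $Y=\phi(X)+\mathcal N(0,\sigma^2I)$ with $\|\phi(x)\|_2\le A$, the choice $R=\mathcal N(0,\sigma^2I)$ gives
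\[
\rho_\alpha\le1-e^{-\alpha A^2/(2\sigma^2)}.
\]
Already for $\phi=\pm A$, simulation needs $\rho\sim\sqrt{2/\pi}\,A/\sigma$ as $\sigma\to\infty$.
\end{remark}

\begin{remark}
The proofs replace one coordinate at a time. So the conclusions \eqref{eq:dom} and \eqref{eq:arimoto} persist if the channel applied to $X_i$ depends on $i$ and $Y^{i-1}$, provided each channel used meets the relevant hypothesis with the same $\rho$. The two adversaries may also share any side information about $(U,X^n)$.
\end{remark}

The two ends of the scale follow from standard tools. Part~(a) below combines (F2) with the square-root bound of Barnum and Knill~\cite{BK} and a wiretap coding argument~\cite{CK}. Part~(b) is a case of the fact that \eqref{eq:dom} with $\alpha=\infty$ characterizes degradation~\cite{Buscemi}. Short proofs are in Appendix~\ref{app:ends}.

\begin{proposition}\label{prop:ends}
(a) If $V$ is less noisy than $W$, then $V$ $2$-dominates $W$. Otherwise there are sources with $\Pg(U|Y^n)\to1$ and $\Pg(U|Z^n)\to0$. In particular, $\rho_\alpha(W)=\eta(W)$ for $1<\alpha\le2$.

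(b) $\rho_\infty(W)=1-\tau(W)$.
\end{proposition}

\section{Applications to Gain Functions and Leakage Measures}\label{sec:appl}
We take the class of gains from~\cite{KKS}, with a normalization.

\begin{definition}[Regular gain]
A function $g:[0,1]\to[0,1]$ is a \emph{regular gain} if $g(0)=0$, $g$ is continuous at $0$, and $\sup g=1$. For $v\in\mathbb R_+^{\mathcal U}$ put
\[
G_g(v)=\sup\Big\{\sum_uv_ug(q_u):\ q\ge0,\ \sum_uq_u\le1\Big\},
\]
and let $\Gg_g(U|Y)=\sum_yG_g(P_{UY}(\cdot,y))$.
\end{definition}
Allowing $\sum_uq_u<1$ amounts to adding a symbol of probability zero to $\mathcal U$. Neither concavity nor monotonicity of $g$ is assumed.

\begin{definition}[Maximal $\alpha$-leakage~\cite{LKSC,IWK}]
For $\alpha\in(1,\infty]$,
\[
\Lmax_\alpha(U\to Y)=\sup_{S:\,S-U-Y}\big(H_\alpha(S)-H_\alpha(S|Y)\big).
\]
\end{definition}
It is shown in~\cite{LKSC} that for finite $\alpha$ this is the maximum of the Sibson information
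\[
I_\alpha(\tilde P)=\frac{\alpha}{\alpha-1}\log\sum_y\Big(\sum_u\tilde P(u)P_{Y|U}(y|u)^\alpha\Big)^{1/\alpha}
\]
over distributions $\tilde P$ on the support of $U$. By~\cite{IWK}, $\Lmax_\infty(U\to Y)=\log\sum_y\max_uP_{Y|U}(y|u)$, with $u$ in the same support. We write $\Lmax_\alpha(W)$ for $\Lmax_\alpha(X\to Y)$ when $X$ has full support.

Applying \eqref{eq:arimoto} to the sources $(S,X^n)$ shows that, under the hypotheses of Theorem~\ref{thm:main},
\[
\Lmax_\alpha(U\to Y^n)\le\Lmax_\alpha(U\to Z^n).
\]
Domination itself has the following characterizations.

\begin{theorem}[Independence of the gain]\label{thm:equiv}
For channels $W,V$ and $1<\alpha<\infty$, the following are equivalent.
\begin{enumerate}
\item[(i)] $V$ $\alpha$-dominates $W$.
\item[(ii)] For every regular gain $g$ and every source,
\[
\Gg_g(U|Y^n)\le4\,\Gg_g(U|Z^n)^{1-1/\alpha}.
\]
\item[(iii)] For every source,
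\[
\Lmax_\alpha(U\to Y^n)\le\Lmax_\infty(U\to Z^n).
\]
\end{enumerate}
\end{theorem}

Thus the retention probabilities of Theorems~\ref{thm:main} and~\ref{thm:renyi} serve for all regular gains at once. Condition (iii) supplies the converse in the next result.

\begin{theorem}[Binary inputs]\label{thm:binary}
Let $2\le\alpha<\infty$. If $|\mathcal X|=2$, then
\begin{align}\label{eq:binary}
e^{\Lmax_\alpha(W)}-1\le\rho_\alpha(W)\le20\big(e^{\Lmax_\alpha(W)}-1\big).
\end{align}
If $W$ is the binary symmetric channel with crossover probability $(1-\lambda)/2$, $0<\lambda<1$, then
\begin{align}
\rho_\alpha(W)&\ge\Big(\frac{(1+\lambda)^\alpha+(1-\lambda)^\alpha}2\Big)^{\frac1{\alpha-1}}-1,\label{eq:bsclow}\\
\rho_\alpha(W)&\le1-\Big(\frac{(1+\lambda)^{1-\alpha}+(1-\lambda)^{1-\alpha}}2\Big)^{\frac1{1-\alpha}}.\label{eq:bscup}
\end{align}
In particular, $\rho_\alpha(W)=\frac\alpha2\lambda^2+O_\alpha(\lambda^4)$ as $\lambda\to0$.
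\end{theorem}

Since $\Lmax_\alpha(W)\le\log2$ for binary inputs, \eqref{eq:binary} makes the threshold proportional to the maximal $\alpha$-leakage within universal constants. The bounds \eqref{eq:bsclow} and \eqref{eq:bscup} both equal $\eta(W)=\lambda^2$ at $\alpha=2$, and both tend to $1-\tau(W)=\lambda$ as $\alpha\to\infty$. For $\lambda=0.01$ and $\alpha=10$, both are $4.99\times10^{-4}$ to three digits. So a retention probability twenty times below the Doeblin value preserves nine tenths of the min-entropy. For $\lambda=1/2$ and $\alpha=4$ they are about $0.368$ and $0.378$. We have not determined $\rho_\alpha(W)$ exactly for $2<\alpha<\infty$, even for this channel.

For general pairs of channels we obtain a gap. Let $s^*(W,V)$ be the largest $s\in[0,1]$ such that $\Pg(U|Y^n)\le\Pg(U|Z^n)^s$ for every source.

\begin{corollary}\label{cor:gap}
If $V$ is less noisy than $W$, then $s^*(W,V)\ge1/2$. Otherwise $s^*(W,V)=0$. The nonzero values of $s^*$ are dense in $[1/2,1]$. Furthermore, for any one regular gain $g$, the channel $V$ is less noisy than $W$ if and only if $\Gg_g(U|Y^n)\le4\sqrt{\Gg_g(U|Z^n)}$ for every source.
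\end{corollary}

\section{Proofs}
For $1<\alpha<\infty$ we abbreviate
\[
s=1-\frac1\alpha,\qquad\kappa=\frac1{\alpha-1},\qquad r=1+\kappa=\alpha\kappa=\frac1s .
\]
For a distribution $\mu$ we write $\mu(f)$ for the mean of $f$. If $\alpha\ge2$, then $\kappa\le1$ and $2=(1-\kappa)+\kappa\alpha$. H\"older's inequality therefore gives
\begin{align}\label{eq:holder}
\mu(f^2)\le\mu(f)^{1-\kappa}\mu(f^\alpha)^\kappa\qquad(f\ge0).
\end{align}

\subsection{Reduction to One Letter}
On $\mathbb R_+^{\mathcal U}$ define
\[
N(v)=\|v\|_\alpha,\qquad\Psi(v)=\|v\|_\alpha^r\,\|v\|_1^{-\kappa},\qquad\Psi(0)=0.
\]
Both functions are continuous, positively homogeneous and convex. For $\Psi$, convexity holds because it is a perspective of $\|\cdot\|_\alpha^r$ and $\|v\|_1$ is linear on the orthant. For $\Phi\in\{N,\Psi\}$ let $\Phi(U|Y)=\sum_y\Phi(P_{UY}(\cdot,y))$. The following hybrid argument is the one used to tensorize the less noisy order~\cite{PW}.

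\begin{lemma}\label{lem:hybrid}
Let $\Phi\in\{N,\Psi\}$. Suppose that for every $\mathcal U$ and all vectors $a_x\in\mathbb R_+^{\mathcal U}$, $x\in\mathcal X$,
\begin{align}\label{eq:single}
\sum_y\Phi\Big(\sum_xW(y|x)a_x\Big)\le\sum_z\Phi\Big(\sum_xV(z|x)a_x\Big).
\end{align}
Then $\Phi(U|Y^n)\le\Phi(U|Z^n)$ for every source, and $V$ $\alpha$-dominates $W$.
\end{lemma}
\begin{proof}
Let all the outputs $Y_i,Z_i$ be conditionally independent given $(U,X^n)$. Put $T_i=(Y^{i-1},Z_{i+1}^n)$. Apply \eqref{eq:single} to $a_x(u)=\Pr[U=u,X_i=x,T_i=t]$ and sum over $t$. This gives
\[
\Phi(U|Y^i,Z_{i+1}^n)\le\Phi(U|Y^{i-1},Z_i^n).
\]
Chaining over $i$ proves the first claim.

Next, $\|v\|_\infty\le N(v)=\Psi(v)^s\|v\|_1^{1-s}$. Also $\Psi(v)\le\|v\|_\infty$, because $\|v\|_\alpha^\alpha\le\|v\|_\infty^{\alpha-1}\|v\|_1$. By H\"older's inequality, every observation $T$ satisfies
\[
\Pg(U|T)\le N(U|T)\le\Psi(U|T)^s\le\Pg(U|T)^s.
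\]
Use this chain for $T=Y^n$ up to the term containing $\Phi$, and for $T=Z^n$ from that term on. The result is \eqref{eq:dom}.
\end{proof}

Given $\Phi$ and $(a_x)$, define the Jensen gap
\begin{align}\label{eq:J}
J(w)=\sum_xw_x\Phi(a_x)-\Phi\Big(\sum_xw_xa_x\Big),\quad w\in\mathbb R_+^{\mathcal X}.
\end{align}
It is continuous, nonnegative, concave and positively homogeneous. Hence it is superadditive, and so nondecreasing. Put $J_0=J(\one)$, where $\one$ is the all-ones vector. For $V=\Er_\rho$, the right side of \eqref{eq:single} is $(1-\rho)\Phi(\sum_xa_x)+\rho\sum_x\Phi(a_x)$. So \eqref{eq:single} becomes
\begin{align}\label{eq:goal}
\sum_yJ\big(W(y|\cdot)\big)\ge(1-\rho)J_0 .
\end{align}
In proving \eqref{eq:goal} we may assume $J_0>0$. We may also discard each $x$ with $a_x=0$, and each $u$ at which all $a_x$ vanish. Then $J$ is smooth and positive for $w>0$. There $\nabla J\ge0$, and $\sum_xw_x\partial_xJ(w)=J(w)$.

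\subsection{Proof of Theorem~\ref{thm:main}}
The lower bound in \eqref{eq:sandwich} follows from Proposition~\ref{prop:ends}(a) and monotonicity in $\alpha$. By Lemma~\ref{lem:hybrid}, the rest follows from \eqref{eq:goal} for $\Phi=N$. The case $\rho=1$ is trivial, so let $\rho\ge38\alpha\eta$, where $\eta=\eta(W)$. Scale the $a_x$ so that the numbers $\pi_x=\|a_x\|_\alpha$ sum to one. Put $T(w)=\sum_x\pi_xw_x$.

\emph{Step 1: a curvature bound.} We claim that for $w>0$ and $d\in\mathbb R^{\mathcal X}$,
\begin{align}\label{eq:curv}
-\nabla^2J(w)[d,d]\le2\alpha\,\frac{J(w)}{T(w)}\,I,\qquad I=\sum_x\pi_x\frac{d_x^2}{w_x}.
\end{align}
Let $v=\sum_xw_xa_x$ and $L=\|v\|_\alpha$. Define
\[
\mu(u)=\frac{v(u)^\alpha}{L^\alpha},\qquad f_x(u)=\frac{L\,a_x(u)}{\pi_xv(u)},\qquad k_x=\mu(f_x).
\]
Then $\mu(f_x^\alpha)=1$, so $0\le k_x\le1$. Also $\sum_xw_x\pi_xf_x\equiv L$, whence
\begin{align}\label{eq:kx}
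\sum_xw_x\pi_x(1-k_x)=T(w)-L=J(w).
\end{align}
Differentiating the norm twice gives
\begin{align}\label{eq:hessN}
-\nabla^2J(w)[d,d]=\frac{\alpha-1}{L}\Var_\mu(f),
\end{align}
where $f=\sum_xd_x\pi_xf_x$.

We bound this variance in two ways. By \eqref{eq:holder},
\[
\Var_\mu(f_x)\le k_x^{1-\kappa}-k_x^2=k_x^{1-\kappa}(1-k_x^r)\le r(1-k_x).
\]
The triangle inequality for standard deviations, the Cauchy--Schwarz inequality and \eqref{eq:kx} now give
\[
\Var_\mu(f)\le r\Big(\sum_x|d_x|\pi_x\sqrt{1-k_x}\Big)^2\le r\,I\,J(w).
\]
On the other hand, the Cauchy--Schwarz inequality applied at each $u$ gives $f^2\le L\sum_x\pi_x(d_x^2/w_x)f_x$. So $\Var_\mu(f)\le LI$.

Since $(\alpha-1)r=\alpha$, the quantity \eqref{eq:hessN} is at most
\[
\alpha I\min\Big\{\frac{J(w)}L,1\Big\}=\frac{\alpha I\,J(w)}{\max\{L,J(w)\}}.
\]
As $L+J(w)=T(w)$, this proves \eqref{eq:curv}.

\emph{Step 2: bounded perturbations.} Let $b=\nabla J(\one)$, so that $b\ge0$ and $\sum_xb_x=J_0$. For $d\in[-1,1]^{\mathcal X}$ put $\delta=\sum_x\pi_xd_x^2$. We claim that
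\begin{align}\label{eq:peroutput}
J(\one+d)\ge\sum_xb_x(1+d_x)-6\alpha\delta J_0 .
\end{align}
If $\delta\ge1/(3\alpha)$, the right side is at most $2J_0-2J_0=0$, and the claim holds.

Otherwise $\delta<1/6$. For $0\le t<1$, the point $w=\one+td$ is positive and satisfies
\[
T(w)\ge1-\sqrt\delta\ge\tfrac12,\quad J(w)\le(1+t)J_0,\quad I\le\frac{\delta}{1-t}.
\]
By \eqref{eq:curv}, the function $j(t)=J(\one+td)$ obeys
\[
-(1-t)j''(t)\le4\alpha\delta(1+t)J_0.
\]
Apply Taylor's formula on $[0,t_1]$ and let $t_1\uparrow1$. This gives
\[
j(1)\ge j(0)+j'(0)-4\alpha\delta J_0\int_0^1(1+t)\,dt,
\]
which is \eqref{eq:peroutput}.

\emph{Step 3: summing over the outputs.} Fix an input $x_0$ and let $R=W_{x_0}$. By (F1) and (F2), $\chi^2(PW\|QW)\le\eta\,\chi^2(P\|Q)$. Let $P$ be the point mass at $x\ne x_0$, and let $Q$ be uniform on $\{x,x_0\}$. With the convention $0/0=0$, we get
\begin{align}\label{eq:lecam}
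\sum_y\frac{(W_x(y)-R(y))^2}{W_x(y)+R(y)}\le2\eta .
\end{align}
This is trivially true for $x=x_0$ as well.

For $R(y)>0$ define $d_x(y)=\min\{W_x(y)/R(y),2\}-1$, which lies in $[-1,1]$. Monotonicity and homogeneity give $J(W(y|\cdot))\ge R(y)J(\one+d(y))$. For the other $y$ we use $J\ge0$. By \eqref{eq:peroutput},
\begin{align}
\sum_yJ(W(y|\cdot))\ge{}&\sum_xb_x\Big(1-\sum_y\big(W_x(y)-2R(y)\big)_+\Big)\nonumber\\
&-6\alpha J_0\sum_x\pi_x\sum_yR(y)d_x(y)^2.\label{eq:sum}
\end{align}
For $A,B\ge0$ (with $B>0$ in the second line),
\begin{align*}
(A-2B)_+&\le2\,\frac{(A-B)^2}{A+B},\\
B\big(\min\{A/B,2\}-1\big)^2&\le3\,\frac{(A-B)^2}{A+B}.
\end{align*}
The first reduces to $A^2-3AB+4B^2\ge0$. The second is immediate for $A\le2B$, and its right side increases with $A$ beyond that point.

By \eqref{eq:lecam}, the right side of \eqref{eq:sum} is therefore at least $(1-4\eta-36\alpha\eta)J_0$. As $\alpha\ge2$, this is at least $(1-38\alpha\eta)J_0$, which proves \eqref{eq:goal}.\qed

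\subsection{Proof of Theorem~\ref{thm:renyi}}
For $\alpha=\infty$, put $c=\max_xD_\infty(R\|W_x)$. Then $W_x\ge e^{-c}R$ for all $x$, so $\tau(W)\ge e^{-c}$, and Proposition~\ref{prop:ends}(b) applies. For finite $\alpha$ we use $\Phi=\Psi$. The main point is that its Jensen gap lies above a power mean of negative order.

\begin{lemma}\label{lem:power}
Let $2\le\alpha<\infty$, $\Phi=\Psi$ and $\nu=\nabla J(\one)/J_0$. Then $\nu$ is a distribution, and for all $w>0$,
\begin{align}\label{eq:power}
J(w)\ge J_0\Big(\sum_x\nu_xw_x^{1-\alpha}\Big)^{-\kappa}.
\end{align}
\end{lemma}
\begin{proof}
Fix $w>0$. Let $v=\sum_xw_xa_x$, $F=\Psi(v)$ and $\mu(u)=v(u)^\alpha/\|v\|_\alpha^\alpha$. Define
\begin{align*}
f_x&=\frac{w_xa_x}{v},&\theta_x&=\mu(f_x),\\
p_x&=\frac{w_x\|a_x\|_1}{\|v\|_1},&\omega_x&=(1-\kappa)\theta_x+\kappa p_x .
\end{align*}
Then $\sum_xf_x\equiv1$, and $\theta$, $p$, $\omega$ are positive distributions.

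For $h\in\mathbb R^{\mathcal X}$ let $f=\sum_xh_xf_x$, and write $wh$ for the entrywise product. Then
\[
\Psi\Big(\sum_xw_x(1+th_x)a_x\Big)=F\,\frac{\mu\big((1+tf)^\alpha\big)^\kappa}{(1+t\,p(h))^\kappa}.
\]
At $t=0$ the first derivative is $F\,(r\theta(h)-\kappa p(h))$. The second derivative is
\[
\alpha F\big[\Var_\mu(f)+\kappa^2(\theta(h)-p(h))^2\big].
\]
Note that $r\theta-\kappa p=2\theta-\omega$ and $\kappa(\theta-p)=\theta-\omega$. Writing $\|\cdot\|$ for the norm of $L_2(\mu)$, we obtain
\begin{align}
b_x:=w_x\partial_xJ(w)&=\Psi(w_xa_x)-F\,(2\theta_x-\omega_x),\label{eq:bx}\\
-\nabla^2J(w)[wh,wh]&=\alpha F\,\Big\|\sum_xh_x(f_x-\omega_x)\Big\|^2.\label{eq:hessPsi}
\end{align}

By \eqref{eq:holder} and the arithmetic--geometric mean inequality,
\[
\Psi(w_xa_x)=F\,\frac{\mu(f_x^\alpha)^\kappa}{p_x^\kappa}\ge F\,\frac{\mu(f_x^2)}{\theta_x^{1-\kappa}p_x^\kappa}\ge F\,\frac{\mu(f_x^2)}{\omega_x}.
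\]
Substituting in \eqref{eq:bx} gives $F\|f_x-\omega_x\|^2\le b_x\omega_x$.

Put $\bar h=\sum_xb_xh_x/J(w)$. Since $\sum_x(f_x-\omega_x)\equiv0$, we may replace $h_x$ by $h_x-\bar h$ on the right of \eqref{eq:hessPsi}. The triangle and Cauchy--Schwarz inequalities, with $\sum_x\omega_x=1$ and $\sum_xb_x=J(w)$, then give
\begin{align}
-\nabla^2J(w)[wh,wh]&\le\alpha\Big(\sum_x|h_x-\bar h|\sqrt{b_x\omega_x}\Big)^2\nonumber\\
&\le\alpha\Big(\sum_xb_xh_x^2-J(w)\bar h^2\Big).\label{eq:local}
\end{align}

We now show that $K(\xi)=J(\xi^{-\kappa})^{1-\alpha}$ is concave for $\xi>0$, where powers of vectors are entrywise. Along the line $\xi_x(1+th_x)$, with $w=\xi^{-\kappa}$, we have $K=j^{1-\alpha}$ for
\[
j(t)=J\big((w_x(1+th_x)^{-\kappa})_x\big).
\]
Here $j'(0)=-\kappa J(w)\bar h$. By \eqref{eq:local} and $r=\alpha\kappa$,
\begin{align*}
j''(0)&=\kappa r\sum_xb_xh_x^2+\kappa^2\nabla^2J(w)[wh,wh]\\
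&\ge\alpha\kappa^2J(w)\bar h^2=\alpha\,j'(0)^2/j(0).
\end{align*}
This says exactly that $(j^{1-\alpha})''(0)\le0$. So $K$ is concave.

Since $K$ is also homogeneous of degree one, it lies below its tangent plane at $\one$, which passes through the origin:
\[
K(\xi)\le\langle\nabla K(\one),\xi\rangle=J_0^{1-\alpha}\sum_x\nu_x\xi_x.
\]
Taking $\xi=w^{1-\alpha}$ gives \eqref{eq:power}.
\end{proof}

Let $c=\max_xD_\alpha(R\|W_x)$. We may assume $c<\infty$, so that $W_x(y)>0$ whenever $R(y)>0$. Sum \eqref{eq:power} over these $y$, and apply Jensen's inequality to $t\mapsto t^{-\kappa}$:
\begin{align*}
\sum_yJ(W(y|\cdot))&\ge J_0\sum_yR(y)\Big(\sum_x\nu_x\frac{R(y)^{\alpha-1}}{W_x(y)^{\alpha-1}}\Big)^{-\kappa}\\
&\ge J_0\Big(\sum_x\nu_x\sum_y\frac{R(y)^\alpha}{W_x(y)^{\alpha-1}}\Big)^{-\kappa}\\
&\ge J_0e^{-c}.
\end{align*}
This is \eqref{eq:goal} with $1-\rho=e^{-c}$. Lemma~\ref{lem:hybrid} completes the proof.\qed

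\subsection{Proof of Theorem~\ref{thm:equiv}}
For a nonnegative array $a(u,x^n)$ with total mass $|a|$, put
\[
\Pg_W(a)=\sum_{y^n}\max_u\sum_{x^n}a(u,x^n)W^n(y^n|x^n),
\]
and define $\Pg_V(a)$ likewise. By scaling, (i) is equivalent to
\begin{align}\label{eq:hom}
\Pg_W(a)\le\Pg_V(a)^s\,|a|^{1-s}\quad\text{for all }a.
\end{align}

\emph{(i) implies (ii).} We write the expected gain, up to a constant, as an expected maximum. This is a familiar device for Orlicz norms~\cite{GLSW}, and the factor $1-1/e$ below is the usual correlation gap~\cite{ADSY}.

Let $\bar g$ be the least concave nondecreasing majorant of $g$. Equivalently, $\bar g(t)$ is the supremum of $\mathbb E\,g(T)$ over finitely valued $T\in[0,1]$ with $\mathbb ET\le t$. For each $\epsilon>0$ there is $t_0>0$ with $g(t)\le\epsilon+t/t_0$ on $[0,1]$. So $\bar g$ vanishes and is continuous at $0$. Hence $\bar g(t)=\int_0^t\gamma$ for a nonincreasing $\gamma\ge0$ with $\int_0^1\gamma=1$.

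First we show that
\begin{align}\label{eq:envelope}
\|v\|_\infty\le G_g(v)\le G_{\bar g}(v)\le2G_g(v).
\end{align}
Only the last inequality needs proof. The quantity $G_{\bar g}(v)$ is the supremum of $\sum_uv_u\mathbb E\,g(T_u)$ subject to $\sum_u\mathbb ET_u\le1$. For fixed finite supports of the $T_u$, this is a linear program with $|\mathcal U|+1$ constraints. At an optimal vertex, at most one $T_u$ is not constant. Replacing that one by $0$ gives a vector feasible for $G_g(v)$, and loses at most $\|v\|_\infty\le G_g(v)$.

Next let $\xi_u=\gamma(\beta_u)$, with the $\beta_u$ independent and uniform on $(0,1)$. Then $\mathbb E\xi_u=1$. We claim that
\begin{align}\label{eq:prophet}
(1-1/e)\,G_{\bar g}(v)\le\mathbb E\max_u\xi_uv_u\le G_{\bar g}(v).
\end{align}
For the upper bound, let $A_u$ be the event that $u$ is the first maximizer. These events partition the sample space. Since $\gamma$ is nonincreasing, $\mathbb E[\xi_u1_{A_u}]\le\bar g(\Pr[A_u])$.

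For the lower bound, fix a feasible $q$ and put $\zeta_u=v_u\xi_u1\{\beta_u\le q_u\}$. For $t>0$, the sum $\sigma(t)=\sum_u\Pr[\zeta_u>t]$ is at most $1$. Hence
\[
\Pr[\max_u\zeta_u>t]\ge1-e^{-\sigma(t)}\ge(1-1/e)\sigma(t).
\]
Integrating over $t$ and using $\mathbb E\zeta_u=v_u\bar g(q_u)$ proves \eqref{eq:prophet}.

Apply \eqref{eq:hom} to $a(u,x^n)=\xi_uP_{UX^n}(u,x^n)$, for which $\mathbb E|a|=1$. By \eqref{eq:envelope}, \eqref{eq:prophet} and H\"older's inequality,
\begin{align*}
(1-1/e)\,\Gg_g(U|Y^n)&\le\mathbb E\,\Pg_W(a)\le\big(\mathbb E\,\Pg_V(a)\big)^s\\
&\le\big(2\,\Gg_g(U|Z^n)\big)^s.
\end{align*}
Since $2e/(e-1)<4$, (ii) follows.

\emph{(ii) implies (i).} Take $g(t)=t$ and apply (ii) to $m$ independent copies of a source. Guessing probabilities multiply, so taking $m$th roots and letting $m\to\infty$ removes the constant.

\emph{(i) implies (iii).} We use random subcodes, in the spirit of~\cite{DK}. Let $\Lambda=\exp\Lmax_\infty(U\to Z^n)$. We must show $I_\alpha(\tilde P)\le\log\Lambda$ for the channel from $U$ to $Y^n$. By continuity we may take $\tilde P$ rational. After repeating symbols, we may take it uniform on $M$ symbols.

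For each output $y$, let $v_1(y)\ge\dots\ge v_M(y)$ be the likelihoods $P_{Y^n|U}(y|u)$ in decreasing order. Fix a power of two $k\le M$. Form a set $\mathcal S$ by keeping each symbol independently with probability $1/k$, and put
\[
a(u,x^n)=1\{u\in\mathcal S\}P_{X^n|U}(x^n|u).
\]
Then $\Pg_V(a)\le\Lambda$ and $\mathbb E|a|=M/k$. For each $y$, one of the $k$ most likely symbols is kept with probability at least $1-1/e>1/2$. So \eqref{eq:hom} and Jensen's inequality give
\[
\sum_yv_k(y)\le2\,\mathbb E\,\Pg_W(a)\le2\Lambda^s(M/k)^{1/\alpha}.
\]
Splitting $v(y)$ into dyadic blocks gives $\|v(y)\|_\alpha\le\sum_kk^{1/\alpha}v_k(y)$, where $k$ runs over these powers of two. Therefore
\[
e^{sI_\alpha(\tilde P)}=M^{-1/\alpha}\sum_y\|v(y)\|_\alpha\le2(1+\log_2M)\Lambda^s.
\]
Apply this to $m$ independent copies, take $m$th roots, and let $m\to\infty$. The prefactor disappears, which proves (iii).

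\emph{(iii) implies (i).} If $U$ is uniform on $M$ symbols, then, with the same notation,
\begin{align*}
\Pg(U|Y^n)&\le\frac1M\sum_y\|v(y)\|_\alpha=M^{-s}e^{sI_\alpha(P_U)}\\
&\le(\Lambda/M)^s=\Pg(U|Z^n)^s.
\end{align*}
Hence \eqref{eq:hom} holds for arrays whose $u$-marginal is constant on its support.

For a general source, take $m$ independent copies and split the joint distribution according to the type of $U^m$. There are at most $(m+1)^{|\mathcal U|}$ pieces. Each piece $a$ has a constant $u$-marginal on its support, with $|a|\le1$ and $\Pg_V(a)\le\Pg(U|Z^n)^m$. As $\Pg_W$ is subadditive,
\[
\Pg(U|Y^n)^m\le(m+1)^{|\mathcal U|}\,\Pg(U|Z^n)^{ms}.
\]
Taking $m$th roots and letting $m\to\infty$ gives (i).\qed

\subsection{Proofs of Theorem~\ref{thm:binary} and Corollary~\ref{cor:gap}}
For binary inputs, $\Lmax_\infty(\Er_\rho)=\log(1+\rho)$. So Theorem~\ref{thm:equiv}(iii) with $n=1$ and $U=X$ gives the lower bound in \eqref{eq:binary}. Evaluating $I_\alpha$ at the uniform input gives \eqref{eq:bsclow}. Theorem~\ref{thm:renyi} with uniform $R$ gives \eqref{eq:bscup}. Both expressions are even in $\lambda$ and have leading term $\alpha\lambda^2/2$. The upper bound in \eqref{eq:binary} is proved in Appendix~\ref{app:binary}.

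The first two claims of Corollary~\ref{cor:gap} restate Proposition~\ref{prop:ends}(a). For density, fix $k>1$. Let $W$ be the binary symmetric channel of Theorem~\ref{thm:binary}, and let $V=\Er_{k\lambda^2}$. For fixed $\alpha\ge2$ and small $\lambda$, the channel $V$ $\alpha$-dominates $W$ if $\alpha<2k$, and does not if $\alpha>2k$. So $s^*(W,V)\to1-1/(2k)$ as $\lambda\to0$.

For the last claim, suppose first that $V$ is less noisy than $W$. Then Proposition~\ref{prop:ends}(a) and Theorem~\ref{thm:equiv} give the inequality. Conversely, for a distribution $v$, Jensen's inequality gives $G_g(v)\le\bar g(\|v\|_\infty)$. With \eqref{eq:envelope} and Jensen's inequality again,
\[
\Pg(U|T)\le\Gg_g(U|T)\le\bar g\big(\Pg(U|T)\big)
\]
for every observation $T$. If $V$ is not less noisy than $W$, the sources of Proposition~\ref{prop:ends}(a) therefore have $\Gg_g(U|Y^n)\to1$ and $\Gg_g(U|Z^n)\to0$.\qed

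\appendices
\section{Proof of Proposition~\ref{prop:ends}}\label{app:ends}
(a) For $\alpha=2$ we have $\Psi(v)=\|v\|_2^2/\|v\|_1$. Normalize $a_x(u)$ to be a joint distribution $P_{UX}(u,x)$. The left side of \eqref{eq:single} is then
\[
\sum_uP_U(u)^2\big(1+\chi^2(P_{X|U=u}W\,\|\,P_XW)\big),
\]
and the right side is the same expression with $V$. If $V$ is less noisy than $W$, then (F2) gives \eqref{eq:single}, and Lemma~\ref{lem:hybrid} applies.

Otherwise choose $P_{SX}$, a rate $c$ and $\epsilon>0$ with
\[
I(S;Z)<c-\epsilon<c<I(S;Y).
\]
Draw $M=\lceil e^{nc}\rceil$ codewords $S^n(u)$ independently from $P_S^n$. Let $U$ be uniform, and obtain $X^n$ by passing $S^n(U)$ through $P_{X|S}$. By the random coding theorem, the average of $\Pg(U|Y^n)$ over codebooks tends to $1$.

For each codebook, splitting according to the likelihood ratio gives
\[
\Pg(U|Z^n)\le\Pr\bigg[\frac{P_{Z|S}^n(Z^n|S^n(U))}{P_Z^n(Z^n)}>e^{n(c-\epsilon)}\bigg]+e^{-n\epsilon}.
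\]
The average of the right side tends to $0$ by the law of large numbers. So some codebooks satisfy $1-\Pg(U|Y^n)+\Pg(U|Z^n)\to0$. The formula for $\rho_\alpha$ now follows from (F1).

(b) Write $W(y|x)=\min_{x'}W(y|x')+(1-\tau(W))W'(y|x)$, where $W'$ is a channel. This shows that $W$ is a degraded version of $\Er_{1-\tau(W)}$, so $\rho_\infty(W)\le1-\tau(W)$.

Conversely, let $X$ be uniform on the $q$ inputs, and let $U$ be uniform on $\mathcal X\setminus\{X\}$. Then
\[
\Pg(U|Y)=\sum_y\max_u\frac{\sum_{x\ne u}W(y|x)}{q(q-1)}=\frac{q-\tau(W)}{q(q-1)}.
\]
The same formula holds for $\Er_\rho$, and $\tau(\Er_\rho)=1-\rho$. So $\Pg(U|Y)\le\Pg(U|Z)$ forces $\rho\ge1-\tau(W)$.\qed

\section{The Upper Bound in \eqref{eq:binary}}\label{app:binary}
Write $(W(y|0),W(y|1))=m(y)\,(1+d(y),1-d(y))$, where $m$ is a distribution and $|d|\le1$. Put
\[
\psi(d)=\min\{\alpha d^2,|d|\},\qquad\Delta=\sum_ym(y)\psi(d(y)).
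\]
We show that $\rho_\alpha(W)\le2\Delta$ and that $\Delta\le10(e^{\Lmax_\alpha(W)}-1)$.

Take $\Phi=\Psi$ and $\nu$ as in Lemma~\ref{lem:power}. Let $w=(1+d,1-d)$ and $A=\sum_x\nu_xw_x$. We claim that
\begin{align}\label{eq:binper}
J(w)\ge J_0\big(A-2\psi(d)\big).
\end{align}
If $|d|\ge1/\alpha$, this follows from $J(w)\ge(1-|d|)J_0$ and $A\le1+|d|$.

If $|d|\le1/\alpha\le1/2$, then $\log w_x$ ranges over an interval of length $\ell\le2.2|d|$. Let $B=(\sum_x\nu_xw_x^{1-\alpha})^{-\kappa}$. Hoeffding's lemma gives
\begin{align*}
\log A&\le\nu(\log w)+\ell^2/8,\\
\log B&\ge\nu(\log w)-(\alpha-1)\ell^2/8.
\end{align*}
Hence $A-B\le A\alpha\ell^2/8\le\alpha d^2$, because $A\le3/2$. Now \eqref{eq:power} gives \eqref{eq:binper}.

Multiply \eqref{eq:binper} by $m(y)$ and sum over $y$. Since $\sum_ym(y)A(y)=1$, we obtain \eqref{eq:goal} with $\rho=\min\{1,2\Delta\}$. So $\rho_\alpha(W)\le2\Delta$.

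For the second bound, let
\[
\varphi(d)=\Big(\frac{(1+d)^\alpha+(1-d)^\alpha}2\Big)^{1/\alpha}-1.
\]
The expression in parentheses has second derivative at least $\alpha(\alpha-1)/2$. It is therefore at least $1+t$, where $t=\alpha(\alpha-1)d^2/4$. For $|d|\le1/\alpha$ we have $t\le1/4$, and so
\[
\varphi(d)\ge\frac{\log(1+t)}\alpha\ge\frac{4t}{5\alpha}\ge\frac{\alpha d^2}{10}.
\]
Since $\varphi$ is even and convex with $\varphi(0)=0$, it follows that $\varphi(d)\ge|d|/10$ for $|d|\ge1/\alpha$. Thus $\varphi\ge\psi/10$. Evaluating $I_\alpha$ at the uniform input,
\[
\frac\Delta{10}\le\sum_ym(y)\varphi(d(y))=e^{sI_\alpha}-1\le e^{\Lmax_\alpha(W)}-1.
\]
This completes the proof.\qed

\begin{thebibliography}{99}
\bibitem{IWK} I. Issa, A. B. Wagner, and S. Kamath, ``An operational approach to information leakage,'' \emph{IEEE Trans. Inf. Theory}, vol.~66, no.~3, pp.~1625--1657, 2020.
\bibitem{LKSC} J. Liao, O. Kosut, L. Sankar, and F. P. Calmon, ``Tunable measures for information leakage and applications to privacy-utility tradeoffs,'' \emph{IEEE Trans. Inf. Theory}, vol.~65, no.~12, pp.~8043--8066, 2019.
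\bibitem{KKS} G. R. Kurri, O. Kosut, and L. Sankar, ``A variational formula for infinity-R\'enyi divergence with applications to information leakage,'' arXiv:2202.06040, 2022.
\bibitem{KSK} G. R. Kurri, L. Sankar, and O. Kosut, ``An operational approach to information leakage via generalized gain functions,'' arXiv:2209.13862, 2022.
\bibitem{DDF} A. Duc, S. Dziembowski, and S. Faust, ``Unifying leakage models: From probing attacks to noisy leakage,'' in \emph{Proc. EUROCRYPT}, 2014.
\bibitem{MS} A. Makur and J. Singh, ``Doeblin coefficients and related measures,'' arXiv:2309.08475, 2023.
\bibitem{BCGR} J. B\'eguinot, W. Cheng, S. Guilley, and O. Rioul, ``Formal security proofs via Doeblin coefficients: Optimal side-channel factorization from noisy leakage to random probing,'' in \emph{Proc. CRYPTO}, 2024.
\bibitem{BDF} G. Brian, S. Dziembowski, and S. Faust, ``From random probing to noisy leakages without field-size dependence,'' in \emph{Proc. EUROCRYPT}, 2024.
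\bibitem{ORRSV} M. Obremski, J. Ribeiro, L. Roy, F.-X. Standaert, and D. Venturi, ``Improved reductions from noisy to bounded and probing leakages via hockey-stick divergences,'' Cryptology ePrint Archive, 2024/1009.
\bibitem{KM} J. K\"orner and K. Marton, ``Comparison of two noisy channels,'' in \emph{Topics in Information Theory}. North-Holland, 1977.
\bibitem{PW} Y. Polyanskiy and Y. Wu, ``Strong data-processing inequalities for channels and Bayesian networks,'' in \emph{Convexity and Concentration}. Springer, 2017, pp.~211--249.
\bibitem{Sam} A. Samorodnitsky, ``An upper bound on $\ell_q$ norms of noisy functions,'' \emph{IEEE Trans. Inf. Theory}, vol.~66, no.~2, 2020.
\bibitem{VEG} A. Vandenbroucque, A. R. Esposito, and M. Gastpar, ``Contraction of R\'enyi divergences for discrete channels,'' arXiv:2609.34570, 2026.
\bibitem{Hirche} C. Hirche, ``R\'enyi partial orders for BISO channels,'' arXiv:2508.19951, 2025.
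\bibitem{Arimoto} S. Arimoto, ``Information measures and capacity of order $\alpha$ for discrete memoryless channels,'' in \emph{Topics in Information Theory}. North-Holland, 1977.
\bibitem{MP} A. Makur and Y. Polyanskiy, ``Comparison of channels: Criteria for domination by a symmetric channel,'' \emph{IEEE Trans. Inf. Theory}, vol.~64, no.~8, 2018.
\bibitem{EVG} A. R. Esposito, A. Vandenbroucque, and M. Gastpar, ``On Sibson's $\alpha$-mutual information,'' in \emph{Proc. IEEE ISIT}, 2022.
\bibitem{BK} H. Barnum and E. Knill, ``Reversing quantum dynamics with near-optimal quantum and classical fidelity,'' \emph{J. Math. Phys.}, vol.~43, no.~5, 2002.
\bibitem{CK} I. Csisz\'ar and J. K\"orner, ``Broadcast channels with confidential messages,'' \emph{IEEE Trans. Inf. Theory}, vol.~24, no.~3, 1978.
\bibitem{Buscemi} F. Buscemi, ``Degradable channels, less noisy channels, and quantum statistical morphisms: An equivalence relation,'' \emph{Probl. Inf. Transm.}, vol.~52, no.~3, 2016.
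\bibitem{GLSW} Y. Gordon, A. Litvak, C. Sch\"utt, and E. Werner, ``Orlicz norms of sequences of random variables,'' \emph{Ann. Probab.}, vol.~30, no.~4, 2002.
\bibitem{ADSY} S. Agrawal, Y. Ding, A. Saberi, and Y. Ye, ``Price of correlations in stochastic optimization,'' \emph{Oper. Res.}, vol.~60, no.~1, 2012.
\bibitem{DK} G. Dueck and J. K\"orner, ``Reliability function of a discrete memoryless channel at rates above capacity,'' \emph{IEEE Trans. Inf. Theory}, vol.~25, no.~1, 1979.
\end{thebibliography}
\end{document}
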